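# Tight Bounds for Interactive Search for One of the Top-k

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A user with an unknown linear utility function is shown pairs of tuples from a dataset of $n$ tuples with $d$ attributes. The system must return one of the user's top-$k$ tuples. Wang, Wong and Xie introduced this problem and solved it for $d=2$. For $d\ge3$ they left the worst-case number of questions between $\Omega(\log\frac nk)$ and $O(n)$. They also stated an expected bound of $O(cd\log n)$, where $c$ limits the probability of any single ranking.

We close the worst-case gap. For all $k\le n/2$, the optimal number of questions is $\Theta(\frac nk)$ when $d\in\{3,4\}$ and $\Theta(\min\{n,\frac{dn}{k}\log\frac nk\})$ when $d\ge5$, with absolute constants. We also determine it for every error probability up to $1/4$. In the expected case, for fixed $d$ and arbitrary datasets, we improve the bound to $O(c\log\frac nk)$ and prove a lower bound of $\Omega(c\log\frac{2n}{ck})$.

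**KEYWORDS:** top-$k$ query; user interaction; query complexity; $\varepsilon$-nets

## 1 INTRODUCTION

A customer who is choosing a laptop can usually say which of two models is better, although the customer cannot put numerical weights on price, memory and battery life. Often the customer is also content with any of the best few models. Wang, Wong and Xie [15] formalized this as *Interactive Search for One of the Top-k (IST)*. The cost of an IST algorithm is the number of pairwise questions it asks.

For two attributes, they showed that the cost is $\Theta(\log\frac nk)$. For more attributes they gave two algorithms. *HD-PI* asks $O(n)$ questions in the worst case. *RH* has a stated bound of $O(cd\log n)$ questions in expectation, under an assumption on the distribution of users. Neither bound decreases with $k$, although a larger $k$ is meant to save effort. The worst-case bound is also exponentially far from their lower bound $\Omega(\log\frac nk)$.

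We determine the worst-case cost for all $d\ge 3$. If the algorithm may fail with probability $\delta\in[0,\frac14]$, the cost is $\Theta(\Phi)$, where

$$
\Phi=\begin{cases}\dfrac nk & d\in\{3,4\},\\[2mm] \dfrac nk\cdot\min\Big\{k,\ \log\dfrac1\delta,\ d\log\dfrac nk\Big\} & d\ge5.\end{cases}
$$

Logarithms are to base 2, and $\log\frac10=\infty$.

The paper makes three contributions.

- We prove the lower bound $\Omega(\Phi)$. It holds even on average over a uniformly random utility vector.
- We give a deterministic algorithm, *4D-SC*, that asks $O(\frac nk)$ questions when $d=4$. In the other dimensions $d\ge3$, known sampling theorems already match our lower bound. In dimension four they lose a logarithmic factor, which *4D-SC* removes.
- We give an algorithm, *RH-Net*, that asks $O(c\log\frac nk)$ questions in expectation for fixed $d$, under the assumption used for *RH*. A second lower bound shows that this is optimal in $n$, $k$ and $c$ together, for $c$ between a constant and $(n/k)^{0.99}$.

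Section 2 reviews earlier work. Section 3 defines the problem and states the lower bounds. Sections 4 and 5 present the algorithms, and Section 6 concludes. The longer proofs are in Appendix A.

## 2 RELATED WORK

**Interactive queries.** Xie, Wong and Lall [16] and Zhang, Tatti and Gionis [17] look for a tuple of nearly maximum utility. Such a tuple can have any rank, so these guarantees do not solve IST. Cohen-Addad et al. [5] study the case $k=1$ through a parameter of the dataset called the conic dimension.

**Active ranking.** Jamieson and Nowak [9] recover the whole ranking of a random user, and the analysis of *RH* relies on their Lemma 3. Bodini [3] recently showed that this lemma is false, and that their bound $O(d\log n)$ fails if its constant is absolute. He proved logarithmic bounds for random datasets in fixed dimension. Our analysis does not use that lemma and covers every dataset. We make no claim that our expected bound is linear in $d$.

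**Learning with comparisons.** Kane, Lovett, Moran and Zhang [10] construct points in $\mathbb R^3$ on which comparisons do not help to classify. Our lower bounds use the same idea, and the bound $\Omega(n/k)$ is an adaptation of it. Our reduction applies to a general class of set systems, which gives the sharp dependence on $d$ and $\delta$. The combination of halving with short certificates in *4D-SC* comes from exact learning; see Hegedűs [8].

**Representative subsets.** Asudeh et al. [1] study subsets that contain a top-$k$ tuple for every user. Every $\frac kn$-net for halfspaces is such a subset. Optimal $\varepsilon$-nets have size $O(1/\varepsilon)$ in $\mathbb R^3$ [12]. For $d\ge4$ their worst-case size is $\Theta(\frac d\varepsilon\log\frac1\varepsilon)$, with lower bounds due to Pach and Tardos [13] and Kupavskii, Mustafa and Pach [11]. We use a binary version of the rectangle system of [13], its passage from orthants to halfspaces, and the idea from [11] of placing copies in separate coordinates. A lower bound for nets is not by itself a lower bound for IST, as the case $d=4$ shows.

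| Setting (no error) | Bounds in [15] | Upper bound from nets | This paper |
|---|---|---|---|
| Worst case, $d=3$ | $\Omega(\log\frac nk)$, $O(n)$ | $O(\frac nk)$ | $\Theta(\frac nk)$ |
| Worst case, $d=4$ | $\Omega(\log\frac nk)$, $O(n)$ | $O(\frac nk\log\frac nk)$ | $\Theta(\frac nk)$ |
| Worst case, $d\ge5$ | $\Omega(\log\frac nk)$, $O(n)$ | $O(\frac{dn}k\log\frac nk)$ | $\Theta(\min\{n,\frac{dn}k\log\frac nk\})$ |
| Expected, fixed $d\ge3$ | $O(c\log n)$ | | $O(c\log\frac nk)$, $\Omega(c\log\frac{2n}{ck})$ |

**Table 1: Numbers of questions**

## 3 PROBLEM DEFINITION

The dataset $D$ consists of $n$ points in $(0,1]^d$, with repetitions allowed. Throughout, $d\ge3$ and $1\le k\le n/2$. The *utility space* is $U=\{u\in\mathbb R^d: u[i]>0,\ \sum_i u[i]=1\}$. The utility of $p$ for $u\in U$ is $u\cdot p$. A point is a *top-$k$ point* if fewer than $k$ points of $D$ have strictly larger utility.

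A question shows two points of $D$, and the user picks one with the larger utility. Ties are answered arbitrarily.

**Problem 1 (IST [15]).** *Given $D$ and $k$, find a top-$k$ point for the unknown $u$ with as few questions as possible.*

A possibly randomized algorithm has *error $\delta$* if it succeeds with probability at least $1-\delta$ for every user. We count only questions. Constants in $O$, $\Omega$ and $\Theta$ are absolute unless a subscript says otherwise.

**Theorem 3.1.** *Let $0\le\delta\le\frac14$ and $0<\gamma\le\frac1d$. There is a dataset of $n$ distinct points on which every algorithm with error $\delta$ asks $\Omega(\Phi)$ questions in expectation, for every $u$ whose weights are all at least $\gamma$.*

*Proof Sketch.* We place the points at widely separated distances from a common center. A question then reveals only whether the farther point is better than the center. To be correct, the algorithm must hit the large sets of points that could be better than the center. We encode set systems in which this is expensive. The full proof is in Appendix A.1. □

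Take $\gamma=1/(2d^2)$. A uniformly random $u\in U$ has all weights at least $\gamma$ with probability $(1-d\gamma)^{d-1}\ge\frac12$. So the bound also holds on average over such $u$.

We next state the distributional model. For distinct $p,q\in D$, let $h_{p,q}=\{u:u\cdot(p-q)=0\}$. These hyperplanes cut $U$ into open cells, one for each ranking of $D$. With $\eta=\binom n2$, there are at most $N=\sum_{i=0}^{d-1}\binom\eta i$ cells.

**Definition 3.2.** A distribution on $U$ is *$c$-spread* if every $h_{p,q}$ has probability zero and every ranking has probability at most $c/N$.

This is the assumption in the proof of Theorem 5.7 of [15]. It forces $c\ge1$.

**Theorem 3.3.** *For each $d\ge3$ there is a constant $c_d$ with the following property. If $c_d\le c\le n/k$, there are a dataset and a $c$-spread distribution for which every algorithm with error $\frac14$ asks $\Omega_d(c\log\frac{2n}{ck})$ questions in expectation.*

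*Proof Sketch.* The acceptable points lie in a hidden interval of indices. An interval of length $\lambda$ takes $\Omega_d(n/\lambda)$ questions to find. Each interval corresponds to so many rankings that $\lambda$ can be uniform between $k$ and roughly $n/c$. The full proof is in Appendix A.2. □

## 4 4D ALGORITHM

This section presents *4D-SC* (split or certify) for $d=4$.

### 4.1 Preliminary

Let $X$ be a finite multiset. An *$\varepsilon$-net* of $X$ is a subset that meets every open halfspace containing at least $\varepsilon|X|$ points of $X$. An *$\varepsilon$-approximation* is a multiset $A$ of points of $X$ such that, in every open halfspace, the fractions of $A$ and of $X$ differ by at most $\varepsilon$. We use three known facts, for $0<\varepsilon\le\frac12$.

- **(F1)** In $\mathbb R^d$ there is an $\varepsilon$-net of size $O(\frac d\varepsilon\log\frac1\varepsilon)$ [2, 7].
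- **(F2)** In $\mathbb R^3$ there is an $\varepsilon$-net of size $O(1/\varepsilon)$ [12].
- **(F3)** In $\mathbb R^4$ there is an $\varepsilon$-approximation of size $O(\varepsilon^{-3})$ [14].

General position is not needed, because after a small enough perturbation every subset cut off by a halfspace is still cut off by one.

A *tournament* on a set $S$ finds its best point $p$ with $|S|-1$ questions. If $S$ is a $\frac kn$-net of $D$, then $p$ is a top-$k$ point, because the halfspace $\{x:u\cdot x>u\cdot p\}$ misses $S$. By (F2), this solves the case $d=3$ with $O(n/k)$ questions.

For $d=4$, put $\varepsilon=k/(3n)$ and take an $\varepsilon$-approximation $A$ of $D$ from (F3). The key observation is that checking a guessed answer is a three-dimensional problem.

**Lemma 4.1.** *Suppose that $w\in U$ and $p\in A$ satisfy $w\cdot p>w\cdot q$ for all $q\in A$ with $q\neq p$. There is a set $C_p$ of $O(1/\varepsilon)$ such points $q$ with the following property: if $u\cdot p\ge u\cdot q$ for all $q\in C_p$, then $p$ is a top-$k$ point for $u$.*

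*Proof.* Map each $q\ne p$ in $A$ to $\hat q=(q-p)/(w\cdot(p-q))$. The images lie in the 3-dimensional affine space $\{x:w\cdot x=-1\}$. Let $C_p$ correspond to an $\varepsilon$-net of the images given by (F2), or be empty if there are no images.

We have $u\cdot q>u\cdot p$ exactly when $u\cdot\hat q>0$. If no point of $C_p$ satisfies this, then fewer than $\varepsilon|A|$ points of $A$ do. Hence fewer than $2\varepsilon n<k$ points of $D$ are better than $p$. □

### 4.2 Utility Space Partitioning

A *pair* now means two distinct points of $A$. The hyperplanes of the pairs cut the 3-dimensional set $U$ into $O(|A|^6)=O(\varepsilon^{-18})$ cells. Let $V_0$ contain one vector from each cell. The algorithm maintains the set $V\subseteq V_0$ of vectors that agree with all answers so far.

Put $\theta=\sqrt\varepsilon/5$. A pair is *balanced* if each of its two possible answers is given by at least $\theta|V|$ vectors of $V$.

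**Lemma 4.2.** *If $V\neq\emptyset$ and no pair is balanced, some $w\in U$ strictly agrees with the majority of $V$ on every pair.*

*Proof.* For each pair, the vectors of $U$ that strictly give the majority answer form a convex set. This set omits fewer than $\theta|V|<|V|/4$ vectors of $V$. So any four of these sets intersect. Helly's theorem in dimension three gives a point common to all of them. □

The set $V$ can become empty if the user has ties. In that case the dimension drops.

**Lemma 4.3.** *If $V=\emptyset$, the utility vectors consistent with the answers span a subspace $L$ of dimension at most 3.*

*Proof.* These vectors form a convex subset of $U$. If it had nonempty interior in $U$, it would contain a point of some cell. The representative of that cell would agree with every answer, which contradicts $V=\emptyset$. So its affine dimension is at most 2. □

### 4.3 User Interaction

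**Algorithm 1: 4D-SC**

1. Set $V\leftarrow V_0$. After every answer, delete from $V$ the vectors that disagree with it.
2. While $V\ne\emptyset$:
   - *Split.* If some pair is balanced, ask it.
   - *Certify.* Otherwise, take $w$ from Lemma 4.2 and let $p$ be the best point of $A$ for $w$. Compare $p$ with every $q\in C_p$. If the user always picks $p$, return $p$.
3. Project $D$ orthogonally onto the subspace $L$ of Lemma 4.3. Take a $\frac kn$-net of the projection from (F2). Return the winner of a tournament on the corresponding points of $D$.

**Theorem 4.4.** *For $d=4$, algorithm 4D-SC always returns a top-$k$ point and asks $O(n/k)$ questions.*

*Proof.* An output in Step 2 is correct by Lemma 4.1. An output in Step 3 is correct because $u\in L$, so the projection preserves all utilities.

A split multiplies $|V|$ by at most $1-\theta$ and leaves $V$ nonempty. The number of splits is therefore at most
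$$\theta^{-1}\ln|V_0|=O\big(\varepsilon^{-1/2}\log(1/\varepsilon)\big)=O(1/\varepsilon).$$

In a failed certification, the user gives a minority answer to an unbalanced pair. This multiplies $|V|$ by less than $\theta$. The number of certifications is therefore at most
$$1+\frac{\log|V_0|}{\log(1/\theta)}=O(1).$$
Each certification costs $O(1/\varepsilon)$ questions, and so does Step 3. □

**Corollary 4.5.** *For $d\in\{3,4\}$ and every error $\delta\in[0,\frac14]$, the worst-case cost of IST is $\Theta(n/k)$.*

## 5 HIGH DIMENSIONAL ALGORITHM

We treat the worst case in Section 5.1 and $c$-spread distributions in Section 5.2.

### 5.1 Tournaments

For $d\ge5$, standard constructions meet the lower bound.

**Theorem 5.1.** *For all $d\ge3$, $1\le k\le n/2$ and $0\le\delta\le\frac14$, the optimal expected number of questions with error $\delta$, in the worst case over datasets and users, is $\Theta(\Phi)$. For $\delta=0$, a deterministic algorithm attains this bound.*

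*Proof.* Theorem 3.1 gives the lower bound, and Section 4 covers $d\le4$. For $d\ge5$, run a tournament on the smallest of three sets:

- the whole of $D$;
- a $\frac kn$-net from (F1);
- if $\delta>0$, a sample of $s=\lceil\frac nk\ln\frac1\delta\rceil$ independent uniform points of $D$.

There are at least $k$ top-$k$ points, so the sample misses all of them with probability at most $(1-k/n)^s\le\delta$. □

### 5.2 RH-Net

*RH* processes the points in random order. *RH-Net* processes individual hyperplanes in random order, stops early, and finishes on a net.

**5.2.1 Information Maintenance.** Put $m=d-1$ and identify the affine hull of $U$ with $\mathbb R^m$. Let $H$ be the set of distinct hyperplanes $h_{p,q}$ that meet $U$, so that $|H|\le\eta$. We maintain an open convex set $R$, which is initially $U$. To *process* $h\in H$, do nothing if $h$ misses $R$. Otherwise, ask a pair that defines $h$, and keep the part of $R$ strictly on the side of the answer. The user's vector always stays in the closure of $R$.

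**5.2.2 Point Selection and Stopping.**

**Algorithm 2: RH-Net**

1. Take a $\frac kn$-net $S$ of $D$ from (F1). Put $s=|S|$ and $\rho_0=\min\{1,s^2/\eta\}$.
2. Give each $h\in H$ an independent uniform time in $[0,1]$. Process the hyperplanes with time at most $\rho_0$, in order of time.
3. Process every $h_{p,q}\in H$ with $p,q\in S$.
4. Return the best point of $S$ for an arbitrary vector of $R$.

After Step 3, one point of $S$ is best throughout $R$, and hence throughout its closure. So the output is always correct. The algorithm needs neither $c$ nor the distribution.

**5.2.3 Summary.** A *cell of* a finite set $G$ of hyperplanes is a connected component of the complement of their union. The cells of a random subset of $H$ can have very unequal probabilities. The next lemma bounds the total number of full cells inside those that a given hyperplane crosses.

**Lemma 5.2.** *Let $G$ be a set of at most $\eta$ hyperplanes in $\mathbb R^m$, and let $h\notin G$ be a hyperplane. Let $G_\rho$ contain each member of $G$ independently with probability $\rho\in(0,1]$. Let $Y$ be the number of cells of $G$ that lie in a cell of $G_\rho$ meeting $h$. Then $\mathbb E\,Y=O_m(\eta^{m-1}/\rho)$.*

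*Proof Sketch.* We charge cells to intersections of at most $m$ hyperplanes. Each intersection appears in the sample with probability at least $\rho^m$, and the zone theorem bounds those that appear. The full proof is in Appendix A.3. □

**Theorem 5.3.** *For every dataset and every $c$-spread distribution, RH-Net asks $O_d(c\log\frac nk)$ questions in expectation.*

*Proof.* Fix $h\in H$. Consider the hyperplanes of $H\setminus\{h\}$ with time at most $\rho$, and let $P_\rho$ be their cell that contains $u$.

Every cell of $H\setminus\{h\}$ contains at most two rankings, so its probability is at most $2c/N$. Also $N\ge(\eta/m)^m$. Lemma 5.2 therefore gives a constant $C=C(d)$ such that
$$\Pr[h\text{ meets }P_\rho]\le\frac{Cc}{\rho\eta}.\tag{1}$$

If $h$ has time $\rho$, it causes a question in Step 2 only when it meets $P_\rho$. Its time is independent of $u$ and of the other times. Summing over $h$, the expected cost of Step 2 is at most
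$$\eta\int_0^{\rho_0}\min\Big\{1,\frac{Cc}{\rho\eta}\Big\}\,d\rho\le\int_0^{s^2}\min\Big\{1,\frac{Cc}x\Big\}\,dx\le1+2Cc\ln s.$$

If $\rho_0=1$, Step 3 asks nothing. Otherwise, each of its at most $s^2$ hyperplanes causes a question with probability at most $Cc/s^2$, by (1) with $\rho=\rho_0$. So Step 3 costs at most $Cc$ in expectation. Finally, $\ln s=O_d(\log\frac nk)$ by (F1). □

Together with Theorem 3.3, this gives the following.

**Corollary 5.4.** *Fix $d\ge3$ and $\xi>0$. For $c_d\le c\le(n/k)^{1-\xi}$, the optimal expected cost, in the worst case over datasets and $c$-spread distributions, is $\Theta_{d,\xi}(c\log\frac nk)$. RH-Net attains it.*

## 6 CONCLUSION

Together with the two-dimensional result of [15], our bounds determine the worst-case cost of error-free IST in every dimension. It is logarithmic in $n/k$ for two attributes and linear for three or four. From five attributes on, it gains a factor $d\log\frac nk$, until it reaches $n$. Under the distributional assumption of [15], the cost in fixed dimension depends on $n$ only through $n/k$.

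Two questions about the expected case remain open: the dependence on $d$, and the exact cost when $c$ is close to $n/k$. Our hard datasets use coordinates of very high precision, so they do not conflict with the small question counts observed in [15].

## Appendix A PROOFS

Write $[n]=\{1,\dots,n\}$. Both lower bounds use the following placement of points.

**Lemma A.1.** *Let $z,v_1,\dots,v_r\in\mathbb R^d$ and $p_j=z+\tau^{r+1-j}v_j$. Fix $j$, and suppose that $u\cdot v_j\ne0$ on a compact set of vectors $u$. For all small enough $\tau>0$, all $i<j$ and all $u$ in that set, $u\cdot(p_j-p_i)$ has the sign of $u\cdot v_j$.*

*Proof.* The quantity is a positive multiple of $u\cdot v_j-\tau^{j-i}\,u\cdot v_i$. The first term is bounded away from zero, and the second tends to zero uniformly. □

### A.1 Proof of Theorem 3.1

We first reduce the theorem to a statement about set systems. Given *labels* $\alpha_1,\dots,\alpha_n\in\mathbb Z^{d-1}$ and $\beta\in\mathbb Z^{d-1}$, let
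$$B_\beta=\{j:\alpha_j\le\beta\text{ in every coordinate}\}.$$

**Lemma A.2.** *Let $t\ge1$, $\pi>0$ and $\pi\ge2\delta$. Suppose that a random $\beta$ with finite support satisfies*
$$\Pr\big[\,|B_\beta|\ge k\text{ and }B_\beta\cap I=\emptyset\,\big]\ge\pi\qquad\text{for every }I\subseteq[n]\text{ with }|I|\le t.$$
*Then there is a dataset of $n$ distinct points on which every algorithm with error $\delta$ asks at least $t/4$ questions in expectation, for every $u$ with all weights at least $\gamma$.*

*Proof.* For $\sigma>0$, define
$$v_j=\big(-d^{\alpha_j[1]},\dots,-d^{\alpha_j[d-1]},\ (d-\tfrac12)\sigma\big).$$
Choose $\sigma$ so small that $u\cdot v_j<0$ for all $j$ and all $u$ with weights at least $\gamma$.

Let $u_\beta\in U$ be proportional to $(d^{-\beta[1]},\dots,d^{-\beta[d-1]},1/\sigma)$. Then $u_\beta\cdot v_j$ has the sign of
$$d-\tfrac12-\sum_{i=1}^{d-1}d^{\alpha_j[i]-\beta[i]}.$$
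The sum is at most $d-1$ if $j\in B_\beta$, and at least $d$ otherwise. So the sign is positive for $j\in B_\beta$ and negative for all other $j$.

Apply Lemma A.1 for every $j$, with $z=(\frac12,\dots,\frac12)$. The compact set consists of the vectors $u_\beta$ and all vectors with weights at least $\gamma$. For small $\tau$ we get distinct points $p_1,\dots,p_n\in(0,1]^d$. For $i<j$, a user with weights at least $\gamma$ prefers $p_i$ to $p_j$. The user $u_\beta$ does so too, unless $j\in B_\beta$.

Run the algorithm on a user with weights at least $\gamma$, and let $T$ be the number of questions. Let $I$ contain the larger index of each question and the index of the output. Then $|I|\le T+1$, and $I$ depends only on the algorithm's random choices.

Draw $\beta$ independently. If $B_\beta\cap I=\emptyset$, the run on $u_\beta$ with the same random choices is identical. For $u_\beta$, its output is worse than $z$, while every $p_j$ with $j\in B_\beta$ is better than $z$. If also $|B_\beta|\ge k$, the output is wrong. Hence
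$$\delta\ge\pi\Pr[T+1\le t].$$
So with probability at least $\frac12$ we have $T\ge\lfloor t\rfloor\ge t/2$. □

We now construct the set systems. Unused coordinates are zero in all labels and in $\beta$. Unused indices get labels so large that they lie in no $B_\beta$.

**Case 1: the bound $\Omega(n/k)$ for every $d\ge3$.** Form $W=\lfloor n/k\rfloor\ge2$ groups of $k$ indices. Give group $a$ the label $(a,-a)$. Let $\beta=(x,-x)$ with $x$ uniform in $[W]$, so that $B_\beta$ is group $x$. Lemma A.2 applies with $t=W/2$ and $\pi=\frac12$.

This proves the theorem for $d\le4$. For $d\ge5$, put
$$M=\min\{k,\ \log(1/\delta),\ d\log(n/k)\}.$$
Case 1 also suffices when $M<256$. So assume $M\ge256$, and put $J=\lfloor M/32\rfloor$. Then $8\le J\le k$ and $2^{-J-1}\ge2\delta$. It remains to prove the bound $\Omega(Jn/k)$.

**Case 2: $n/k<8$.** Here $J\le3d/32\le d-1$. Divide $[n]$ into $J$ groups of size at most $2n/J$. Label group $a$ with the unit vector $e_a$, and let $\beta$ be uniform in $\{0,1\}^J$.

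If $|I|\le J/4$, the groups that miss $I$ contain at least $n/2\ge k$ indices. With probability $2^{-J}$, the set $B_\beta$ is exactly their union. Lemma A.2 applies with $t=J/4=\Omega(Jn/k)$.

**Case 3: $n/k\ge8$.** Put $L=\lfloor\log(n/k)\rfloor-2$ and $W=2^L$. Then
$$\frac n{8k}<W\le\frac n{4k},\qquad L\ge\tfrac14\log\frac nk,\qquad\Big\lfloor\frac{d-1}4\Big\rfloor\ge\frac d8.$$
In particular, $J\le L\lfloor(d-1)/4\rfloor$. Put $\ell=\min\{L,J\}$ and $b=\lfloor J/\ell\rfloor$. Then $4b\le d-1$ and $J/2\le b\ell\le J$.

*The set system.* An *item* is a triple $(r,i,w)\in[b]\times[\ell]\times\{0,1\}^L$. Choose words $x^r,y^r\in\{0,1\}^L$ for each $r\in[b]$. This choice *selects* the item $(r,i,w)$ if

- $w$ agrees with $x^r$ in positions $1,\dots,i$, and
- $w$ agrees with $y^r$ in positions $i,\dots,L$.

Read $x^r$ as a binary number $X_r$ with position 1 most significant. Read $y^r$ as a binary number $Y_r$ with position $L$ most significant. The two conditions then say that $X_r\in[a_1,a_2]$ and $Y_r\in[a_3,a_4]$, for integers $a_1,\dots,a_4$ determined by the item.

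Use $b$ blocks of four coordinates. Block $r$ of $\beta$ is $(X_r,-X_r,Y_r,-Y_r)$. The label of the item $(r,i,w)$ is $(a_1,-a_2,a_3,-a_4)$ in block $r$, and $-W$ throughout the other blocks. An item is selected exactly when its label is at most $\beta$.

Assign $\lceil2k/(b\ell)\rceil\le4k/(b\ell)$ indices to each item. This uses at most $4kW\le n$ indices. If at least $b\ell/2$ items are selected, then $|B_\beta|\ge k$.

*The distribution.* Independently for each $r$, draw $y^r$ uniformly. Obtain $x^r$ from $y^r$ by redrawing its first $\ell$ bits uniformly.

*Avoiding a small set.* Let $|I|\le t=b\ell W/8$, and note that $t\ge1$. Mark every item that has an index in $I$.

For each $r$, define a walk on words that starts at $y^r$ and takes steps $i=1,\dots,\ell$. At step $i$, let $w$ be the current word and let $w'$ be $w$ with bit $i$ flipped. If $(r,i,w)$ or $(r,i,w')$ is marked, move to $w'$. Otherwise, stay at $w$.

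The rule is symmetric in $w$ and $w'$, so each step is a permutation of $\{0,1\}^L$. The current word is therefore uniform at every step. Each marked item causes a move from only two words, at one step of one walk. So the expected total number of moves is at most $2t/W=b\ell/4$. By Markov's inequality, with probability at least $\frac12$ over the $y^r$, at least $b\ell/2$ steps are stays.

Given all the $y^r$, with probability $2^{-b\ell}$ every $x^r$ is the endpoint of its walk. Suppose that this happens. The word after step $i$ then agrees with $x^r$ up to position $i$, and with $y^r$ after it. Also, $x^r$ and $y^r$ agree in position $i$ exactly when step $i$ is a stay. So the selected items are exactly the triples $(r,i,w)$ such that walk $r$ stays at $w$ in step $i$. None of them is marked.

Thus Lemma A.2 applies with $\pi=2^{-b\ell-1}\ge2\delta$ and $t=b\ell W/8=\Omega(Jn/k)$. □

### A.2 Proof of Theorem 3.3

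Put $K=4^d(2d)^{2d}$, $c_d=4K$, $\nu=\lfloor n/d\rfloor$ and $\Lambda=\lceil K\nu/c\rceil$. From $c_d\le c\le n/k$ we get $\nu\ge n/(2d)$ and
$$\Lambda\ge\frac{K\nu}{c}\ge\frac{6n}c\ge6k,\qquad\Lambda+1\le\frac{2K\nu}c\le\frac\nu2.\tag{2}$$
Describe a user by the coordinates $x_i=u[i]/u[d]>0$ for $1\le i\le d-1$.

**The dataset.** It consists of clusters around distinct centers on the diagonal of $(0,1)^d$.

- The *main cluster* has the highest center $z$. Its points are $p_j=z+\tau^{3\nu+1-j}(je_1-e_2-j^2e_d)$ for $j\in[3\nu]$.
- For each $i=3,\dots,d-1$, an *auxiliary cluster* with center $z_i$ has the points $z_i+\tau(2^je_i-4^je_d)$ for $j\in[\nu]$.
- The remaining $n-d\nu$ points are clusters of one point each.

For small $\tau$, a point in a higher cluster exceeds a point in a lower cluster in every coordinate. Comparisons between clusters then do not depend on the user.

Comparisons inside auxiliary cluster $i$ depend only on $x_i$. They change at the $\binom\nu2$ distinct values $2^j+2^{j'}$ with $j<j'$. So we can fix at least $\nu^2/4$ values of $x_i$ that give distinct strict rankings of this cluster.

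Comparisons inside the main cluster depend only on $(x_1,x_2)$. The point $p_j$ is better than $z$ exactly when $f_j=jx_1-x_2-j^2$ is positive.

**Many rankings for each interval.** Let $\nu<a\le2\nu$, $k<\lambda\le\Lambda$ and $b=a+\lambda$. By (2), $b\le3\nu$. At $(x_1,x_2)=(a+b,ab)$ we have $f_j=(j-a)(b-j)$. Fix a closed disc $\Delta_{ab}$ around this point, inside the positive quadrant, on which no $f_j$ with $j\notin\{a,b\}$ vanishes. By Lemma A.1, the following holds for small $\tau$.

> $(*)$ On $\Delta_{ab}$, for $i<j$ and $j\notin\{a,b\}$, the point $p_j$ is strictly better than $p_i$ if $a<j<b$, and strictly worse otherwise.

At $(x_1,x_2)=(1,1)$ all $f_j$ are negative. So for small $\tau$, the smaller index wins every comparison there.

For each $i\le\nu$, consider the line on which $p_i$ ties with $p_a$, and the line on which $p_i$ ties with $p_b$. As $\tau\to0$, these two families of lines tend to $f_a=0$ and $f_b=0$, which cross at the center of $\Delta_{ab}$. So for small $\tau$, every line of the first family crosses every line of the second inside the disc.

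Two lines of the same family have no common point in the disc, because two of $p_1,\dots,p_\nu$ would tie there, contrary to $(*)$. The lines therefore cut the disc into $(\nu+1)^2$ regions. Fix $\nu^2$ points in different regions, each giving a strict ranking of the main cluster. These rankings are distinct. There are finitely many conditions on $\tau$, so one $\tau$ works for all $a$ and $b$.

**The distribution.** Choose $a$ and $\lambda$ independently and uniformly from their ranges. Choose $(x_1,x_2)$ uniformly among the $\nu^2$ fixed points of $\Delta_{ab}$. Choose each remaining $x_i$ independently and uniformly among its fixed values.

By $(*)$, the indices $j$ for which $p_j$ beats $p_1$ form an interval. Its left end is $a$ or $a+1$, and its right end is $b-1$ or $b$. So a ranking arises from at most four pairs $(a,b)$. Using $N\le n^{2d-2}\le(2d\nu)^{2d-2}$, the probability of a ranking is at most
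$$\frac4{\nu(\Lambda-k)\,\nu^2\,(\nu^2/4)^{d-3}}\le\frac{8\cdot4^{d-3}}{\Lambda\,\nu^{2d-3}}\le\frac{K\nu}{\Lambda N}\le\frac cN.$$
Hence the distribution is $c$-spread.

**The cost.** Fix $\lambda$ and put $t=\lfloor\nu/(2(\lambda+1))\rfloor$. By (2), $t\ge1$. Also fix $x_3,\dots,x_{d-1}$ and the algorithm's random choices.

Run the algorithm with $(x_1,x_2)=(1,1)$ for at most $t-1$ questions. Let $I$ contain the larger index of each question inside the main cluster. If the run has returned a main point by then, add its index to $I$. Then $|I|\le t$, so $[a,b]$ meets $I$ with probability at most $t(\lambda+1)/\nu\le\frac12$.

Suppose that $[a,b]$ misses $I$. By $(*)$, the actual user gives the same answers to these questions. So the algorithm either asks at least $t$ questions or returns a point other than $p_a,\dots,p_b$. Such a point is worse than the $\lambda-1\ge k$ points $p_{a+1},\dots,p_{b-1}$, and is therefore wrong.

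Now average over everything except $\lambda$. The error is at most $\frac14$, so the algorithm asks at least $t$ questions with probability at least $\frac14$. Its expected cost given $\lambda$ is at least $t/4\ge\nu/(16(\lambda+1))$. By (2), its overall expected cost is at least
$$\frac\nu{16\Lambda}\sum_{\lambda=k+1}^{\Lambda}\frac1{\lambda+1}\ \ge\ \frac\nu{16\Lambda}\ln\frac{\Lambda+2}{k+2}\ \ge\ \frac c{32K}\ln\frac{2n}{ck}.\qquad\square$$

### A.3 Proof of Lemma 5.2

We use the zone theorem [6]: in an arrangement of $r$ hyperplanes in $\mathbb R^m$, the cells that meet a further hyperplane have $O_m((r+1)^{m-1})$ faces in total, counting faces of all dimensions. The sampling argument is in the style of Clarkson and Shor [4].

If $\rho\eta<1$, the trivial bound $Y=O_m(\eta^m)$ suffices. So assume $\rho\eta\ge1$.

Call $B\subseteq G$ *independent* if its normals are linearly independent. Such a set has at most $m$ members. Let $F_B$ be their intersection, with $F_\emptyset=\mathbb R^m$.

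**Claim 1.** *The number of cells of $G$ that meet a nonempty open convex set $P$ is at most the number of independent $B$ with $F_B\cap P\ne\emptyset$.*

*Proof.* Use induction on the dimension and on $|G|$. With no hyperplanes, both counts are 1. Adding a hyperplane $g$ that misses $P$ changes neither count.

If $g$ meets $P$, the first count grows by the number of regions into which the traces of the other hyperplanes cut $g\cap P$. By induction, this is at most the number of independent sets of traces whose intersection meets $g\cap P$. Choose one hyperplane for each trace and add $g$. This turns those sets into distinct independent sets that contain $g$ and have the same intersections. □

For $G'\subseteq G$, let $Z(G')$ be the set of cells of $G'$ that meet $h$. For independent $B$, put
$$y_B=\mathbb E\,\big|\{P\in Z(G_\rho\setminus B):P\cap F_B\ne\emptyset\}\big|.$$
A cell of $G_\rho$ can meet $F_B$ only if $B\cap G_\rho=\emptyset$, and in that case $G_\rho=G_\rho\setminus B$. Applying Claim 1 to every $P\in Z(G_\rho)$ gives
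$$\mathbb E\,Y\le\sum_By_B.\tag{3}$$

Now suppose that $B\subseteq G_\rho$ and that $P\in Z(G_\rho\setminus B)$ meets $F_B$. Then $P\cap F_B$ is a face of the arrangement of $G_\rho$. This face determines $B$, as the set of hyperplanes of $G_\rho$ that contain it. It therefore determines $P$ as well.

The hyperplanes of $B$ cut $P$ into $2^{|B|}$ cells of $G_\rho$, each of which has $P\cap F_B$ as a face. At least one of these cells meets $h$, because the nonempty relatively open subset $h\cap P$ of $h$ cannot be covered by finitely many other hyperplanes. So distinct pairs $(B,P)$ give distinct faces counted by the zone theorem.

The event $B\subseteq G_\rho$ has probability $\rho^{|B|}\ge\rho^m$ and is independent of $G_\rho\setminus B$. Taking expectations gives
$$\rho^m\sum_By_B\le O_m\big(\mathbb E\,(|G_\rho|+1)^{m-1}\big)=O_m\big((\rho\eta)^{m-1}\big).$$
The last step holds because $|G_\rho|$ is binomial with mean at most $\rho\eta$, and $\rho\eta\ge1$. With (3), this gives $\mathbb E\,Y=O_m(\eta^{m-1}/\rho)$. □
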